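\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Var}{\mathrm{Var}\,}
\newcommand{\Cov}{\mathrm{Cov}\,}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\medskip\noindent{\em #1}}

\begin{document}

\title{Asymptotic normality of the quantity traded and welfare in large markets with arbitrarily many goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the efficient outcome of a market with differentiated goods, unit-demand buyers, unit-supply sellers and independent private types. Suppose that each buyer considers a bounded number of goods, that types have regular joint densities, and that each good attracts comparable numbers of buyers and sellers. We show that the quantity traded and welfare are then jointly asymptotically normal as the number $n$ of agents grows. No condition is placed on the number of goods or on how thickly each is traded. When all goods are thickly traded, the covariances are given by the absorption probabilities of a Markov chain on the goods. For welfare alone, we prove a Berry--Esseen bound of the optimal order $n^{-1/2}$ in assignment markets with arbitrary characteristics and non-negative matching costs. This requires conditional densities of valuations and costs that are bounded above and below on a common range, and a positive expected fraction of trading agents. In that generality the quantity traded need not be asymptotically normal.
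\end{abstract}

\section{Introduction and main results}

A trading institution is usually judged against two benchmarks: the quantity that an efficient market would trade and the welfare that it would create. When valuations and costs are private, both benchmarks are random. Myerson and Satterthwaite~\cite{ms} showed that they cannot in general be attained without a subsidy, and the expected shortfall in large markets is now well understood (see Rustichini, Satterthwaite and Williams~\cite{rsw} and Tatur~\cite{tatur}). Muir and Borovkov~\cite{mb} asked about the distribution of the benchmarks themselves. For a single homogeneous good, they represented demand and supply by empirical quantile processes and proved that quantity and welfare are jointly asymptotically normal.

Markets for housing, labour or freight do not fit this description. The number of goods grows with the number of agents, and goods with thousands of traders compete with goods that have only a few. There is no quantile process to work with, and no price vector of fixed dimension around which to linearise. The prices of thinly traded goods stay random in the limit, and the arrival of one agent can set off a chain of reallocations through many goods.

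In this paper we show that joint normality survives in such markets, whatever the number of goods and however thick and thin goods are mixed. The main requirement is that each buyer has idiosyncratic tastes over a bounded number of goods. We also find that the two benchmarks behave differently. Welfare is approximately normal, at the classical Berry--Esseen rate, in a much wider class of markets. The quantity traded can fail to be so as soon as many buyers regard two goods as identical.

Several central limit theorems are known in related settings. With a fixed number of goods one can linearise the market-clearing equations, as in Munro, Kuang and Wager~\cite{mkw}; see Liao, Gao and Kroer~\cite{lgk} for Fisher markets. Del Barrio, Gonz\'alez-Sanz and Loubes~\cite{bgl} treat the optimal transport cost between samples from fixed distributions. For the weight of an optimal matching with independent edge weights, Cao~\cite{cao} treats sparse Erd\H{o}s--R\'enyi graphs, Lam and Sen~\cite{ls} treat bounded-degree graphs that are locally tree-like or have degree at most three, and Mordant~\cite{mordant} treats the random assignment problem. These results on transport and matching concern the optimal value, which is our welfare. The quantity traded is a functional of the optimiser. In a thick market, the effect of one agent on it remains random and is not determined by a bounded number of other agents. We know of no earlier limit theorem for it that is uniform in the number and thickness of the goods.

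The rest of this section describes the model and states the results. Section~2 discusses applications and gives the counterexample. Section~3 contains the proofs.

A market $\fM$ has $n$ agents and a finite set $\cL$ of goods. Seller $j$ can produce one unit of one given good at cost $C_j$, and $A_j$ denotes the set consisting of that good. Buyer $i$ wants at most one unit, considers the goods in a given non-empty set $A_i\subset\cL$, and values them at $(V_{i\ell})_{\ell\in A_i}$. The cost or the vector of valuations is the agent's \emph{type}. Types of different agents are independent, but need not be identically distributed. In a feasible allocation, each good is produced and bought in equal amounts. Welfare $W$ is the largest total of valuations less costs over feasible allocations. The quantity traded $K$ is the number of units in the maximising allocation, which will be a.s.\ unique.

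Let $M_\ell\ge1$ be the number of sellers of good $\ell$, and $N_\ell$ the number of buyers who consider it. For a fixed $\delta\in(0,1)$ we make the following assumptions.
\medskip

{\bf (A1)} {\em Each $C_j$ has a density on $[0,1]$. For each buyer, $|A_i|\le1/\delta$ and $(V_{i\ell})_{\ell\in A_i}$ has a density on $[-1,1]^{A_i}$; if $|A_i|=1$, the support $[0,1]$ is also allowed. On their supports, all these densities lie between $\delta$ and $1/\delta$.}
\medskip

{\bf (A2)} {\em For every good $\ell$ one has $\delta\le N_\ell/M_\ell\le1/\delta$.}
\medskip

{\bf (A3)} {\em The densities in {\bf (A1)} are Lipschitz on their supports, with constant $1/\delta$.}
\medskip

A negative valuation means that the buyer finds the good unacceptable. The valuations of one buyer may be correlated. The numbers $M_\ell$ may range from $1$ to order $n$ within the same market.

\begin{theorem}\label{t1}
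Consider any sequence of markets with $n\to\infty$ that satisfy {\bf (A1)}--{\bf (A3)} with the same $\delta$. Let $\Sigma_n$ be the covariance matrix of $(K,W)$. Then, for large $n$, the eigenvalues of $\Sigma_n/n$ are bounded away from zero and infinity, and
\[
\Sigma_n^{-1/2}\,(K-\E K,\;W-\E W)^{T}
\]
converges in distribution to the standard bivariate normal law.
\end{theorem}

The idea of the proof is to fix the prices of the thick goods at deterministic levels. What remains has only local dependence, but no longer clears. We show that, as far as fluctuations of order $\sqrt n$ are concerned, each unit of excess demand for a thick good displaces a deterministic fraction of a buyer. The errors in this statement come from up to order $n$ goods, so we control their covariances instead of their sizes. The main tool is Lemma~\ref{impact} below, which bounds the total effect of one agent on the marginal contributions of all the others.

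When all goods are thick, the parameters can be written down. For a price vector $p\in[0,1]^{\cL}$, let $x_i(p)\in A_i\cup\{0\}$ be the best \emph{choice} of agent $i$, where $0$ stands for no trade. The resulting utility is
\[
w_i(p):=\max_{\ell\in A_i}(V_{i\ell}-p_\ell)^+\ \text{ for a buyer},\qquad
w_i(p):=(p_\ell-C_i)^+\ \text{ for a seller of }\ell .
\]
There is a unique $p^*$ at which expected demand equals expected supply for every good. Suppose that $p_\ell$ rises from $p^*_\ell$. Let $\beta_\ell$ be the rate at which the expected number of trading buyers falls, $\gamma_\ell>0$ the rate at which the expected number of trading sellers rises, and $\lambda_{\ell\ell'}$ the rate at which expected demand for $\ell'\ne\ell$ rises. Let $u\in[0,1]^{\cL}$ solve
\begin{equation}\label{harm}
\Bigl(\beta_\ell+\gamma_\ell+\sum_{\ell'\ne\ell}\lambda_{\ell\ell'}\Bigr)u_\ell
=\beta_\ell+\sum_{\ell'\ne\ell}\lambda_{\ell\ell'}u_{\ell'} .
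\end{equation}
One can think of a unit of excess demand that moves between goods at the rates $\lambda_{\ell\ell'}$, until it drives out a buyer (at rate $\beta_\ell$) or draws in a seller (at rate $\gamma_\ell$). Then $u_\ell$ is the probability of the former outcome, starting from $\ell$. Put
\begin{equation}\label{weights}
a_i(0):=0,\qquad a_i(\ell):=1-u_\ell\ \text{ for a buyer},\qquad a_i(\ell):=u_\ell\ \text{ for a seller}.
\end{equation}

\begin{theorem}\label{t2}
If, in the setting of Theorem~\ref{t1}, $\min_\ell M_\ell\to\infty$ at any speed, then
\[
\Var\Bigl(K-\sum_i a_i(x_i(p^*))\Bigr)+\Var\Bigl(W-\sum_i w_i(p^*)\Bigr)=o(n).
\]
In particular, up to $o(n)$, the matrix $\Sigma_n$ is the sum of the covariance matrices of the independent vectors $\bigl(a_i(x_i(p^*)),w_i(p^*)\bigr)$.
\end{theorem}

\begin{remark}{\rm
For one good, $N$ buyers with density $f$ and $M$ sellers with density $g$, one has $u=Nf(p^*)/(Nf(p^*)+Mg(p^*))$, which gives the normal law found in~\cite{mb}. That paper also allows different supports and bounds the error of a strong approximation, which Theorems~\ref{t1} and~\ref{t2} do not. Note also that we centre at the exact means.}
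\end{remark}

For welfare we can treat the general assignment market of Shapley and Shubik~\cite{ss}. Here buyer $i$ has type $(V_i,Y_i)$ and seller $j$ has type $(C_j,Y_j)$, where $V_i\le1$, $C_j\ge0$, and the characteristics $Y_i$, $Y_j$ take values in arbitrary standard Borel spaces. Types are independent. A trade between $i$ and $j$ creates the surplus
\[
V_i-C_j-d_{ij}(Y_i,Y_j),
\]
where the $d_{ij}$ are arbitrary measurable functions with values in $[0,\infty]$. Now $W$ is the largest total surplus of a matching and $K$ is the size of that matching. We assume only the following.
\medskip

{\bf (B)} {\em Given the agent's characteristic, each $V_i$ and each $C_j$ has a density, and on $[0,1]$ this density lies between $\delta$ and $1/\delta$.}

\begin{theorem}\label{t3}
Consider an assignment market with $n$ agents that satisfies {\bf (B)}. Suppose that the expected fraction of trading agents $t:=2\E K/n$ is positive. Then $\sigma^2:=\Var W\ge\delta^3t^4n/64$ and
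\[
\sup_x\Bigl|\Prob\Bigl(\frac{W-\E W}{\sigma}\le x\Bigr)-\Phi(x)\Bigr|
\le\frac{220\sqrt n}{\delta\sigma^2}+\frac{5n}{\sigma^3}\le\frac{C(\delta,t)}{\sqrt n},
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}

\begin{remark}{\rm
The order $n^{-1/2}$ cannot be improved. For $n/2$ isolated pairs with uniform types, $W$ is a sum of independent copies of $(V-C)^+$. This variable is non-lattice and has non-zero skewness, so the first Edgeworth term does not vanish.}
\end{remark}

\section{Applications and extensions}

In Theorem~\ref{t3}, the $Y_i$ may be locations and $d_{ij}$ a transport cost. Then $W$ is the value of an empirical optimal transport problem in which every point has a random outside option. The bound depends on the dimension, the cost function and its scaling with $n$ only through $t$. No limit economy is needed, and hence no uniqueness of limit prices. A fee per trade can be included in $d_{ij}$, in which case $W$ is the surplus net of fees.

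The payoff of an agent in the Vickrey--Clarke--Groves mechanism is the agent's marginal contribution to welfare (see Leonard~\cite{leonard}). So Lemma~\ref{impact} says the following: under {\bf (B)}, when one agent leaves, the absolute changes in all other payoffs have a sum of $L^2$-norm at most $15/\delta$. This is a quantitative form of perfect competition in the spirit of Gretsky, Ostroy and Zame~\cite{goz}.

We now show that {\bf (B)} does not make $K$ asymptotically normal, and that the joint density in {\bf (A1)} cannot be dropped. Take two goods with $m$ sellers each, and two groups of $m$ buyers. Group~1 accepts only good~1, while group~2 regards the two goods as identical. The valuations in group~1 and the costs of good~2 have density $1-\frac12\cos2\pi x$ on $[0,1]$. The other valuations and costs have density $1+\frac12\cos2\pi x$. All medians equal $1/2$, where the two densities are $3/2$ and $1/2$.

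Let $m/2+\sqrt m\,\xi_r$ be the number of valuations above $1/2$ in group $r$, and $m/2+\sqrt m\,\eta_r$ the number of costs below $1/2$ for good $r$. The variables $\xi_1,\xi_2,\eta_1,\eta_2$ are independent and asymptotically $N(0,1/4)$. Hence
\[
Z_1:=\xi_1+\xi_2+\eta_1+\eta_2,\qquad Z_2:=(\xi_1-\eta_1)-(\xi_2-\eta_2)
\]
converge to independent standard normal variables. Suppose first that group $r$ buys only good $r$. By Donsker's theorem we can linearise demand and supply at $1/2$. The two prices are $1/2+(\xi_r-\eta_r+o_P(1))/(2\sqrt m)$, and the total quantity is
\[
m+\sqrt m\,\Bigl(\frac{\xi_1+3\eta_1}{4}+\frac{3\xi_2+\eta_2}{4}+o_P(1)\Bigr)
=m+\sqrt m\,\Bigl(\frac{Z_1}{2}+\frac{Z_2}{4}+o_P(1)\Bigr).
\]
This is an equilibrium if good~1 is the dearer one, which asymptotically means $Z_2>0$. Otherwise the two markets merge at a common price, and the same linearisation gives the quantity $m+\sqrt m\,(Z_1/2+o_P(1))$. Thus
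\[
(K-m)/\sqrt m=Z_1/2+Z_2^+/4+o_P(1).
\]
The limit law has a positive third cumulant, so it is not normal. Theorem~\ref{t3} nevertheless applies to $W$ in this market.

We leave open the rate of convergence in Theorem~\ref{t1}, and whether the bound on $|A_i|$ can be removed under a suitable condition on tastes.

\section{Proofs of the main results}

We start with notation and some standard facts. Write $\fN-z$ for the market $\fN$ without agent $z$, and put $\Delta_zF:=F(\fN)-F(\fN-z)$. We use the Efron--Stein inequality \cite[Theorem~3.1]{blm}, one form of which is $\Var F\le\sum_z\E(\Delta_zF)^2$. If the types are revealed in a fixed order, generating the filtration $(\cF_z)$, then the martingale differences of $F$ are
\begin{equation}\label{mart}
D_z=\E(\Delta_zF\mid\cF_z)-\E(\Delta_zF\mid\cF_{z-1}).
\end{equation}
Each $D_z$ has mean zero given the types of all agents other than $z$. Hence
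\begin{equation}\label{cov}
\Cov(F,H)=\sum_z\E D_zH,\qquad \E D_zH=\E D_z\Delta_zH .
\end{equation}

The \emph{status} of an agent is whether or not the agent trades. The symmetric difference of two matchings consists of alternating paths and cycles, which can be switched separately. This gives the \emph{chain property}: any efficient matching of one of $\fN$ and $\fN-z$ becomes an efficient matching of the other by switching along a single, possibly empty, path that starts at $z$. Only the two ends of the path change status. If $z$ is an arriving buyer or a departing seller, the other end is a seller who starts trading or a buyer who stops. In the other two cases the reverse holds. We also use Shapley's theorem~\cite{shapley}: $\Delta_z\Delta_{z'}W\le0$ if $z\neq z'$ are on the same side of the market, and $\Delta_z\Delta_{z'}W\ge0$ if they are on opposite sides.

In an assignment market put $X_i:=V_i$ for buyers and $X_i:=1-C_i$ for sellers, so that $X_i\le1$. Then $W=\max_TS(T)$, where $T$ is the set of trading agents and
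\[
S(T):=\sum_{i\in T}X_i-\min\sum_{(i,j)}(1+d_{ij}),
\]
the minimum being over perfect matchings of $T$ and infinite if there are none. Therefore
\[
U_i:=\Delta_iW=(X_i-\theta_i)^+,
\]
where $\theta_i$ does not depend on $X_i$. A trade involving $i$ creates at most $X_i$, so $\theta_i\in[0,\infty]$ and $0\le U_i\le1$.

\begin{lemma}\label{impact}
Let $\fN$ consist of independent random agents satisfying {\bf (B)} and any number of agents with deterministic types and $X_i\le1$. Then, for every agent $z$,
\[
\Bigl\|\sum_{i\ne z}|U_i(\fN)-U_i(\fN-z)|\Bigr\|_2\le\frac{15}{\delta},
\]
where the sum is over the random agents.
\end{lemma}

\noindent{\em Proof.} Subtract small independent continuous variables from the deterministic $X_i$. By continuity it suffices to treat this case, in which the finite values of $S(T)$ are a.s.\ distinct. We condition on all the characteristics.

Let $I_i$ be the part of $(0,1)$ lying strictly between $\theta_i(\fN)$ and $\theta_i(\fN-z)$. The $i$th summand is at most the length $|I_i|$. At most one $i\ne z$ has different statuses in the two markets, and this agent contributes at most $1$. For any other $i$ with $I_i\ne\varnothing$, moving $X_i$ into $I_i$ changes the status of $i$ in exactly one of the two markets. Sort these agents into eight classes according to their side, their status, and that market.

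Fix a class. Call that market $\fN'$ and the other one $\fN''$, and let $T'$ and $T''$ be their optimal sets. Put
\[
\rho_j:=S(T''\triangle\{z,j\})-S(T''),\quad j\ne z,\qquad g:=S(T')-S(T'').
\]
Suppose that we move $X_i$ into $I_i$ for one member $i$ of the class. Then $T''$ stays optimal in $\fN''$, and $S(T')-S(T'')$ is unchanged. By the chain property, the new optimal set in $\fN'$ is $T''\triangle\{z,i\}$. So the new value of $\rho_i$ exceeds $g$. It also follows that all the sets $T''\triangle\{z,j\}$ lie in $\fN'$, so that originally $\rho_j\le g$ for every $j$.

Now take a set $J$ of $r$ random agents other than $z$, and redraw $X_i$, $i\in J$, independently. Consider the event that $J$ was contained in the class and each new $X_i$ falls in the old $I_i$. On this event $T''$ is still optimal in $\fN''$. Otherwise one alternating path would improve the matching. Its two ends cannot have both the same side and the same status, so at most one of them is in $J$. The path would then be an improvement with at most one $X_i$ redrawn, which is impossible.

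Given $T''$, the value $\rho_j$ depends only on $X_j$ and $X_z$. So, on the above event, the new $\rho_i$, $i\in J$, are strictly larger than all the other $\rho_j$. In any configuration at most one set of size $r$ has this property, and the new configuration has the same law as the old one. Summing over $J$ gives
\[
\delta^r\,\E\sum_{J\subset\text{class},\,|J|=r}\ \prod_{i\in J}|I_i|\le1 .
\]
The cases $r=1,2$ yield $\E\bigl(\sum_{i\in\text{class}}|I_i|\bigr)^2\le\delta^{-1}+2\delta^{-2}\le3\delta^{-2}$. Finally, $1+8\sqrt3/\delta\le15/\delta$. \eop

\noindent{\em Proof of Theorem~\ref{t1}.} It suffices to show that every subsequence has a further subsequence along which the assertions hold. Below, $C$ denotes constants that depend only on $\delta$, the $e_h$ are coordinate vectors, and $|\cdot|$ applied to a vector is the $\ell^1$-norm.

\step{Step 1: modified markets and personal prices.}
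Replace each negative $V_{i\ell}$ by an independent variable with density $e^v$, $v<0$. This changes no welfare. A vector supported on $[-1,1]^{A_i}$ then acquires a density within constant factors of $\exp(\sum_\ell v_\ell)$ on $(-\infty,1]^{A_i}$. Put $V_i:=\max_\ell V_{i\ell}$ and $Y_i:=(V_i-V_{i\ell})_\ell$. For a seller $j$ of good $\ell$, let $d_{ij}$ be the $\ell$th coordinate of $Y_i$ if $\ell\in A_i$, and $\infty$ otherwise. Then {\bf (B)} holds with a smaller $\delta$, so Lemma~\ref{impact} applies. We use this representation for no other purpose.

A \emph{probe} for good $\ell$ is an extra buyer who considers only $\ell$ and values it at $1$, or an extra seller of $\ell$ with cost $0$. To \emph{pin} good $\ell$ at a price $q_\ell\in[0,1]$ is to let everyone buy or sell it at that price, with no clearing constraint. Equivalently, each agent $i$ with $\ell\in A_i$ trades $\ell$ only with a private deterministic \emph{partner}, whose cost or valuation is $q_\ell$.

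A \emph{modified market} is obtained from $\fM$ by deleting agents, adding probes and pinning goods at deterministic prices. It is an assignment market covered by Lemma~\ref{impact}, and the efficient choices of its original agents are a.s.\ unique. By linear programming duality~\cite{ss}, its welfare is the minimum of $\sum_iw_i(p)$ over $p\in[0,1]^{\cL}$ with the pinned coordinates fixed, where the sum runs over original agents and probes. The minimisers are the equilibrium prices. A feasible allocation is efficient if and only if all choices are optimal at some such $p$, and they are then optimal at every minimiser.

For an original agent $i$ and $\ell\in A_i$, let $i_\ell$ be the probe for $\ell$ on the same side as $i$. The \emph{personal price} is
\[
P_{i\ell}(\fN):=\begin{cases}1+W(\fN-i)-W(\fN-i+i_\ell)&\text{for a buyer},\\
W(\fN-i+i_\ell)-W(\fN-i)&\text{for a seller}.\end{cases}
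\]
This is the marginal cost or value of a unit of $\ell$ to the other agents, truncated to $[0,1]$. The vector $P_i$ does not depend on the type of $i$. One has $\Delta_iW=w_i(P_i)$, and in every efficient allocation the choice of $i$ is optimal at $P_i$.

We need two elementary consequences of {\bf (A1)} and {\bf (A3)}. First, the probabilities $\Prob(x_i(p)=\ell)$ have uniformly bounded and Lipschitz derivatives on $[0,1]^{A_i}$. Indeed, these derivatives are integrals of the density over the sets where two choices tie, and the limits of integration are Lipschitz in $p$. Second, for any box of prices whose sides sum to $\eta$,
\begin{equation}\label{box}
\Prob(i\text{ has the same strictly best choice throughout the box})\ge1-C\eta .
\end{equation}

Apply Lemma~\ref{impact} with the probe $i_\ell$ as the deleted agent. Since differences commute, in every modified market
\begin{equation}\label{row}
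\Bigl\|\sum_z|\Delta_zP_i|\Bigr\|_2\le C .
\end{equation}
Here and below, sums are over original agents.

Next let $z$ be an original agent or a probe. By Shapley's theorem, the coordinates of $\Delta_zP_i$ have a common sign. So, given the other types, deleting $z$ changes the status of $i$ with probability at least $\delta|\Delta_zP_i|$, by {\bf (A1)}. The chain property and then \eqref{box} give
\begin{equation}\label{col}
\sum_i\E|\Delta_zP_i|\le C,\qquad
\E\,\#\{i:\text{deleting $z$ changes the choice of }i\}\le C .
\end{equation}
The agents counted here are a.s.\ linked to $z$, through one another, by shared unpinned goods. Otherwise some of their changes could be made separately, contradicting uniqueness.

Finally, welfare is piecewise affine in the pinned prices $q$, and its gradient is the excess supply of the pinned goods. By the chain property, at any given $q$ one has a.s.
\begin{equation}\label{grad}
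\nabla_qP_{i\ell}=0\quad\text{or}\quad\nabla_qP_{i\ell}=e_h\ \text{ for a pinned good }h .
\end{equation}
The second case occurs when the chain started by the probe ends at a partner for $h$. In particular, personal prices are non-decreasing in $q$.

\step{Step 2: thick and thin goods.}
Let $n_\ell:=N_\ell+M_\ell$ and $\mu_n(m):=n^{-1}\sum_{\ell:n_\ell=m}n_\ell$, so that $\sum_m\mu_n(m)\le C$. Pass to a subsequence along which $\mu_n(m)\to\mu(m)$ for every $m$. Choose $m_n\to\infty$ so slowly that $\sum_{m\le m_n}|\mu_n(m)-\mu(m)|\to0$. Call $\ell$ \emph{thin} if $n_\ell\le m_n$ and \emph{thick} otherwise. Let $\cT$ be the set of thick goods.

Two agents are adjacent if their sets $A_i$ share a thin good. Let $B(i,R)$ be the ball of radius $R$ in this graph. For every $m$, the number of agents within distance $1$ of a set $H$ is at most
\[
Cm|H|+n\sum_{m<m'\le m_n}\mu_n(m').
\]
The $\limsup$ of the last sum tends to $0$ as $m\to\infty$. By iteration, for fixed $R$ and large $n$, the $R$-neighbourhood of $H$ is an arbitrarily small fraction of the market if $H$ is a small enough fraction. Take for $H$ the agents of the thin goods with $n_\ell>m$, where $m$ is large. It follows that, for all $R$ and $\eta>0$, there is an $L$ such that, for large $n$,
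\begin{equation}\label{tight}
|B(i,R)|\le L\quad\text{for all but $\eta n$ agents }i .
\end{equation}

For $p\in[0,1]^{\cT}$, let $\Psi_{\fN}(p)$ be the welfare of $\fN$ with the thick goods pinned at $p$. This function is convex and its minimum is $W(\fN)$. For $s\in\mathbb Z^{\cT}$ and $h\in\cT$ put
\[
W_s(\fN):=\min_p\bigl(\Psi_{\fN}(p)+s\cdot p\bigr),\qquad
\Pi_h(s;\fN):=W_{s+e_h}(\fN)-W_s(\fN).
\]
We omit $\fN$ when it is $\fM$. Up to a constant, $W_s$ is the welfare after adding $|s|$ probes. So Lemma~\ref{impact} gives, for all $s$ and all submarkets $\fN$ of $\fM$,
\begin{equation}\label{rowPi}
\Bigl\|\sum_z|\Delta_z\Pi_h(s;\fN)|\Bigr\|_2\le C .
\end{equation}
If $p$ and $p'$ attain the minima for $s$ and $s+e_h$, then clearly $p'_h\le\Pi_h(s;\fN)\le p_h$.

Put $\bar p_h:=\E\Pi_h(0)$. Call an unpinned market \emph{nearby} if it arises from $\fM$ by at most four deletions of agents or additions of probes. Let $\omega_h$ be the largest value of $|p_h-\bar p_h|$ over all equilibrium prices of all nearby markets. We claim that
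\begin{equation}\label{conc}
\max_{h\in\cT}\E\,\omega_h\to0 .
\end{equation}
Let $g_h$ be the longest interval into which the costs of the sellers of $h$ divide $[0,1]$. By {\bf (A1)} and {\bf (A2)}, $\|g_h\|_2\to0$ uniformly in $h\in\cT$. By the chain property, any two nearby markets have efficient allocations in which all but $16$ original sellers are present with the same status. The cost of such a seller of $h$ cannot lie strictly between the two prices of $h$. So these prices differ by at most $17g_h$. In particular, $|\Delta_z\Pi_h(0)|\le17g_h$. The Efron--Stein inequality and \eqref{rowPi} give $\Var\Pi_h(0)\le C\|g_h\|_2$. Since $\omega_h\le17g_h+|\Pi_h(0)-\bar p_h|$, the claim follows.

The demand for $h$ includes all buyers with $V_{ih}>p_h$ whose other valuations are negative, and includes only buyers with $V_{ih}\ge p_h$. Market clearing, \eqref{conc} and {\bf (A1)} therefore give
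\[
\delta(1-\bar p_h)N_h\le C\bar p_hM_h+o(M_h),\qquad
\delta\bar p_hM_h\le C(1-\bar p_h)N_h+o(M_h).
\]
By {\bf (A2)}, there is a $\kappa=\kappa(\delta)>0$ such that $\bar p\in[\kappa,1-\kappa]^{\cT}$ for large $n$.

Write $P^\circ_i(p;\fN)$ for the personal prices when the thick goods are pinned at $p$. Let $\fM^\circ$ be $\fM$ pinned at $\bar p$, with personal prices $P_i^\circ$ and welfare $W^\circ$.

\step{Step 3: the pinned market is local.}
Given $R$ and $\varepsilon$, let $\cT_i$ be the set of thick goods that belong to some $A_j$ with $j\in B(i,R)$. Put
\[
O_i:=\{p\in[0,1]^{\cT}:|p_h-\bar p_h|<\varepsilon\text{ for all }h\in\cT_i\}.
\]

\begin{lemma}\label{local}
For every $\eta>0$ there are $R$, $L$ and $\varepsilon>0$ such that, for large $n$, all but $\eta n$ agents $i$ are \emph{regular} in the following sense. One has $|B(i,2R)|\le L$, and there is an event $G_i$ with $\Prob(G_i)\ge1-\eta$ on which
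\begin{equation}\label{affine}
\Psi_{\fN-i}(p)=\Psi_{\fN}(p)+\alpha_i+s_i\cdot p,\qquad
P^\circ_{i\ell}(p;\fN)=\alpha_{i\ell}+t_{i\ell}\cdot p
\end{equation}
for all $p\in O_i$, all $\ell\in A_i$, and $\fN=\fM$ or $\fN=\fM-z$ with $z\notin B(i,R)$. Here $s_i\in\{0\}\cup\{\pm e_h:h\in\cT_i\}$ and $t_{i\ell}\in\{0\}\cup\{e_h:h\in\cT_i\}$. The event $G_i$ and the coefficients in \eqref{affine} are determined by the types in $B(i,R)$. So, a.s.\ on $G_i$, are all the changes of choice caused by deleting $i$ from $\fM^\circ$.
\end{lemma}

\noindent{\em Proof.} We use the familiar device of comparing extreme boundary conditions (compare~\cite{cao,ls}). Take $1\le r<R$ and $\varepsilon<\kappa$. Consider the markets $\fM$, $\fM-i$ and $\fM-i+i_\ell$ for thin $\ell\in A_i$. Truncate each of them by deleting the agents outside $B(i,R)$ and pinning two kinds of goods. The goods $h\in\cT_i$ are pinned at $q_h\in[\bar p_h-\varepsilon,\bar p_h+\varepsilon]$. The \emph{boundary} goods, which are the thin goods with agents both inside and outside the ball, are pinned at prices in $[0,1]$. Let $q^-$ and $q^+$ be the smallest and largest of these vectors $q$.

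Let $j\in B(i,r)$ be an original agent of a truncated market. If the chain started by a probe $j_\ell$ ends at a partner for a boundary good, then at least $R-r$ agents change their choices. For each $q$ this has probability at most $C/(R-r)$, by \eqref{col}. Integrating \eqref{grad} along the segment from $q^-$ to $q^+$ gives
\[
\E|P_j(q^+)-P_j(q^-)|\le C\bigl(\varepsilon+(R-r)^{-1}\bigr).
\]
Every $P_j(q)$ lies in the box with these two corners, and the box is independent of the type of $j$.

Let $G_i$ be the event that both of the following hold.
\begin{itemize}
\item[(a)] In each truncated market, each original agent in $B(i,r)$ has the same strictly best choice at the personal prices for all $q$.
\item[(b)] At $q=(q^-+q^+)/2$, the efficient choices of the original agents are unique, and outside $B(i,r)$ they agree in all the truncated markets.
\end{itemize}
By \eqref{box} and \eqref{col},
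\[
1-\Prob(G_i)\le C|B(i,r)|\bigl(\varepsilon+(R-r)^{-1}\bigr)+C/r .
\]
Using \eqref{tight}, choose first $r$, then $R$ and $\varepsilon$, and then $L$. This gives the required bounds on $\Prob(G_i)$ and $|B(i,2R)|$ for all but $\eta n$ agents.

Now pin $\fN$, $\fN-i$ or $\fN-i+i_\ell$ at $p\in O_i$, and take any efficient allocation. Its restriction to the ball is efficient for the truncated market whose boundary goods are pinned at their equilibrium prices. So, on $G_i$, the agents in $B(i,r)$ make the choices fixed in (a). The choice of the probe is then fixed by the clearing of good $\ell$.

By (b), the net demand of this group for each thin good is the same in all these markets. Substituting one list of fixed choices for another therefore turns an efficient allocation of one market into a feasible allocation of the other, and conversely. Hence the difference of the two welfares equals the difference in the utility of the group, and the substituted allocation is efficient. This difference is affine in $p$, and the chain property at the vector $q$ in (b) gives the stated slopes. For thick $\ell$ one simply has $P^\circ_{i\ell}=p_\ell$. \eop

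We now transfer \eqref{affine} to the unpinned market. For regular $i$ let $\omega^{(i)}:=\max_{h\in\cT_i}\omega_h$ (zero if $\cT_i$ is empty) and $H_i:=\{\omega^{(i)}<\varepsilon\}$. Since $|\cT_i|\le CL$, \eqref{conc} shows that $\E\omega^{(i)}\to0$ uniformly in $i$.

If two convex functions agree on a relatively open set containing a minimiser of one of them, then their minima agree. On $H_i$, the minimisers of $\Psi_{\fN-i}$ and $\Psi_{\fN-i+i_\ell}$ lie in $O_i$. So on $G_i\cap H_i$, for $\fN$ as in Lemma~\ref{local},
\begin{equation}\label{transfer}
P_{i\ell}(\fN)=\begin{cases}\alpha_{i\ell}&\text{if }t_{i\ell}=0,\\
\alpha_{i\ell}+\Pi_h(s_{i\ell};\fN)&\text{if }t_{i\ell}=e_h.\end{cases}
\end{equation}
Here $s_{i\ell}:=s_i-e_h$ for a buyer and $s_{i\ell}:=s_i$ for a seller, so that $|s_{i\ell}|\le2$. In particular, $|P_{i\ell}(\fN)-P^\circ_{i\ell}|\le\omega^{(i)}$ on this event. As $\eta$ is arbitrary,
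\begin{equation}\label{close}
\sum_i\E|P_i-P_i^\circ|=o(n).
\end{equation}
Since $\Delta_i(W-W^\circ)=w_i(P_i)-w_i(P_i^\circ)$, the Efron--Stein inequality gives
\begin{equation}\label{WW}
\Var(W-W^\circ)=o(n).
\end{equation}

\step{Step 4: the substitute for $K$.}
Consider $\fM$ with the thick goods pinned at $p$. Let $K_B(p)$ and $K_S(p)$ be the numbers of original buyers and sellers who trade, and $Z_h(p)$ the excess demand for $h\in\cT$. Then $K_B-K_S=\sum_hZ_h$. The expectations of these variables are sums of expected choice probabilities at the prices $P_i^\circ(p;\fM)$. By \eqref{grad} and dominated convergence, they have partial derivatives at $\bar p$. Put
\[
\beta_h:=-\partial_h\E K_B(\bar p),\qquad\gamma_h:=\partial_h\E K_S(\bar p),\qquad
\lambda_{hh'}:=\partial_h\E Z_{h'}(\bar p),\quad h'\ne h .
\]

These numbers are non-negative. To see this, raise $p_h$ for one partner at a time. A selling partner can only drop out, and then by the chain property an original buyer stops trading, or an original seller or a selling partner starts. A buying partner can only draw in the corresponding seller of $h$. The latter effect also shows that $\gamma_h\ge\delta M_h>0$.

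So the system \eqref{harm}, indexed by $\cT$, has a unique solution $u\in[0,1]^{\cT}$, given by absorption probabilities. Put $u_\ell:=0$ for thin goods, define $a_i$ by \eqref{weights}, and let $\varphi_i(p):=\E a_i(x_i(p))$. Since all goods clear in $\fM$, one has $K=\sum_ia_i(x_i(P_i))$. Define
\[
K^\circ:=\sum_ia_i(x_i(P^\circ_i))=K_B(\bar p)-\sum_hu_hZ_h(\bar p).
\]
The chain property gives $|\Delta_zK|\le1$ and $|\Delta_zK^\circ|\le2$.

As $\partial_h\E Z_h=-\beta_h-\gamma_h-\sum_{h'\ne h}\lambda_{hh'}$, the system \eqref{harm} says exactly that $\E(K_B-\sum_hu_hZ_h)$ has zero gradient at $\bar p$. In other words,
\begin{equation}\label{zero}
\sum_i\sum_{\ell\in A_i}\E\bigl[\partial_\ell\varphi_i(P_i^\circ)\,\partial_hP^\circ_{i\ell}(\bar p;\fM)\bigr]=0,\qquad h\in\cT .
\end{equation}

\step{Step 5: small shifts in supply do not matter.}
Fix an integer $k$, and set aside $k$ sellers of each thick good. Let $\cR$ be the set of these sellers, so that $|\cR|\le Ckn/m_n=o(n)$. Let $\cF$ be generated by the types of the agents outside $\cR$. We claim that, uniformly in $h\in\cT$ and $|s|\le2$,
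\begin{equation}\label{shift}
\E\sum_{z\notin\cR}\bigl|\E\bigl(\Delta_z\Pi_h(s)-\Delta_z\Pi_h(0)\mid\cF\bigr)\bigr|\le Ck^{-1/2}+o(1).
\end{equation}

It suffices to compare two vectors $s$ and $s+e_{h'}$ of norm at most $2$. Let $\fM^\flat$ be $\fM$ without the $k$ sellers set aside for $h'$, and let $\nu$ be the number of them with cost below $\bar p_{h'}$. Put
\[
F_z(b):=\Delta_z\Pi_h(s+be_{h'};\fM^\flat).
\]
These variables are independent of $\nu$.

By \eqref{conc}, there are $\varepsilon_n\to0$ such that, with probability $1-o(1)$, one has $\omega_{h'}<\varepsilon_n$ and none of the $k$ costs is within $\varepsilon_n$ of $\bar p_{h'}$. On this event, the total utility of the $k$ sellers is $\nu p_{h'}$ less a fixed amount whenever $|p_{h'}-\bar p_{h'}|<\varepsilon_n$. The convexity argument used for \eqref{transfer} then gives, for all $z\notin\cR$,
\[
\Delta_z\Pi_h(s)=F_z(\nu),\qquad\Delta_z\Pi_h(s+e_{h'})=F_z(\nu+1).
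\]
By \eqref{rowPi} and the Cauchy--Schwarz inequality, using these identities on the whole probability space costs only $o(1)$. Averaging over $\nu$ and using \eqref{rowPi} again bounds what remains by
\[
C\sum_b|\Prob(\nu=b)-\Prob(\nu=b-1)| .
\]
Now $\nu$ is a sum of $k$ independent indicators with means in $[\delta\kappa,1-\delta\kappa]$. Its law is unimodal, with largest atom at most $Ck^{-1/2}$. This proves \eqref{shift}.

\step{Step 6: comparison of $K$ and $K^\circ$.}
We show that $Q:=K-K^\circ$ satisfies
\begin{equation}\label{KK}
\Var Q=o(n).
\end{equation}
Write $Q=\sum_i(\xi_i+\chi_i)$, where
\[
\chi_i:=\varphi_i(P_i)-\varphi_i(P_i^\circ),\qquad
\xi_i:=a_i(x_i(P_i))-a_i(x_i(P_i^\circ))-\chi_i .
\]
By \eqref{box} and \eqref{close}, $\sum_i\E(|\xi_i|+|\chi_i|)=o(n)$. Each $\xi_i$ has mean zero given the other types. Hence
\[
\Cov\Bigl(Q,\sum_i\xi_i\Bigr)=\sum_i\E\,\xi_i\Delta_iQ=o(n).
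\]

Fix $\eta\in(0,1)$, with $R$, $L$ and $\varepsilon$ from Lemma~\ref{local}, and fix $k$. Reveal the types with $\cR$ last, and let $D_z$ be the martingale differences of $Q$. They are bounded, and they are $\cF$-measurable for $z\notin\cR$. By \eqref{cov},
\[
\Var Q=\sum_{i,z}\E D_z\Delta_z\chi_i+o(n).
\]
Three groups of terms are easily bounded.
\begin{itemize}
\item Those with $z\in\cR$ contribute $O(|\cR|)=o(n)$, by \eqref{col}.
\item Those with $i$ not regular or $i\in\cR$ contribute at most $C\eta n+o(n)$, by \eqref{row}.
\item Those with $i$ regular and $z\in B(i,R)$ contribute at most $CL\sum_i\E|\chi_i|=o(n)$, because $\E D_z\Delta_z\chi_i=\E D_z\chi_i$.
\end{itemize}

Now let $i\notin\cR$ be regular and $z\notin\cR\cup B(i,R)$. Define
\[
\zeta_{ihs}:=\ind_{G_i}\sum_{\ell\in A_i}\partial_\ell\varphi_i(P_i^\circ)\,\ind\{t_{i\ell}=e_h,\ s_{i\ell}=s\}.
\]
For each $i$, the number of possible pairs $(h,s)$ is bounded in terms of $L$. These variables are bounded and are determined by the types in $B(i,R)$. They are $\cF$-measurable, because sellers of thick goods are isolated in the graph.

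On $G_i$ one has $\Delta_zP_i^\circ=0$. By \eqref{transfer} and the Lipschitz property of $\nabla\varphi_i$, on $G_i\cap H_i$,
\[
\Delta_z\chi_i=\sum_{h,s}\zeta_{ihs}\,\Delta_z\Pi_h(s)+O\bigl(\omega^{(i)}|\Delta_zP_i|\bigr).
\]
Multiply by $D_z$, sum over $z$ and take expectations. We bound the errors by the Cauchy--Schwarz inequality, \eqref{row} and \eqref{rowPi}. The complement of $G_i$, on which all $\zeta_{ihs}$ vanish, contributes at most $C\sqrt\eta$. The event $G_i\setminus H_i$ and the remainder term contribute $o(1)$.

In the main term we may restore the at most $L$ indices $z\in B(i,R)$ at a cost $o(1)$, since $|\Delta_z\Pi_h(s)|\le2\omega_h$. As $\zeta_{ihs}D_z$ is $\cF$-measurable, \eqref{shift} then lets us replace $\Pi_h(s)$ by $\Pi_h(0)$ at a cost $C(L)k^{-1/2}+o(1)$. All these estimates are uniform in $i$. Put $\zeta_h:=\sum_{i,s}\zeta_{ihs}$, where $i$ runs over the regular agents outside $\cR$. We obtain
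\begin{equation}\label{last}
\Var Q\le\sum_{h\in\cT}\E\Bigl[\zeta_h\sum_{z\notin\cR}D_z\Delta_z\Pi_h(0)\Bigr]
+\bigl(C\sqrt\eta+C(L)k^{-1/2}+o(1)\bigr)n .
\end{equation}

By \eqref{rowPi}, the first term is at most $C\sum_h\|\zeta_h\|_2$. The mean $\E\zeta_h$ is the left-hand side of \eqref{zero}, restricted to regular $i\notin\cR$ and to the events $G_i$. Since $\sum_h|\partial_hP^\circ_{i\ell}|\le1$ by \eqref{grad}, it follows that
\[
\sum_h|\E\zeta_h|\le C\eta n+o(n).
\]
At most $Ln_h$ regular agents have $h\in\cT_i$, and the ball $B(i,R)$ of each meets at most $L$ of the other balls. So $\Var\zeta_h\le CL^2n_h$. Also, $\sum_{h\in\cT}\sqrt{n_h}\le Cn/\sqrt{m_n}=o(n)$. Thus \eqref{last} gives
\[
\limsup n^{-1}\Var Q\le C\sqrt\eta+C(L)k^{-1/2}.
\]
Letting $k\to\infty$ and then $\eta\to0$ proves \eqref{KK}.

\step{Step 7: normality.}
By \eqref{WW} and \eqref{KK}, it suffices to study $F:=xK^\circ+yW^\circ$ with $x^2+y^2=1$. One has $|\Delta_zF|\le C$, and so $\Var F\le Cn$. Now let $D_z$ be the martingale differences of $F$, and put $\Gamma:=\sum_zD_z\Delta_zF$. By \eqref{cov}, $\E\Gamma=\Var F$.

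In $\Gamma$ and in \eqref{mart}, replace $\Delta_zF$ by $\ind_{G_z}\Delta_zF$ for regular $z$, and by $0$ otherwise. This changes $\Gamma$ by at most $C\eta n$ in $L^1$. By Lemma~\ref{local}, the new $z$th summand depends only on the types in $B(z,R)$. So the new sum has variance at most $CLn$. Hence $\E|\Gamma-\E\Gamma|=o(n)$.

Let $\psi$ be the characteristic function of $(F-\E F)/\sqrt n$. Apply \eqref{cov} with $H=\exp(\mathrm{i}t(F-\E F)/\sqrt n)$ and expand $\Delta_zH$ to first order. Locally uniformly in $t$, this gives
\[
\psi'(t)=-tn^{-1}\E\,\Gamma H+O(n^{-1/2})=-t\,n^{-1}(\Var F)\,\psi(t)+o(1).
\]
Therefore $\psi(t)=\exp(-t^2\Var F/(2n))+o(1)$, uniformly in $(x,y)$.

It remains to bound $\Var F/n$ from below, uniformly in $(x,y)$. By {\bf (A2)}, a positive fraction of the agents are sellers. By the choice of $m_n$, along a subsequence a positive fraction of the agents are sellers of goods of one of the following three kinds. Call a buyer \emph{captive} to a good if all the buyer's other valuations are negative. This has probability at least $\delta$, and given it, the remaining valuation has density at least $\delta$ on $[0,1]$.

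(i) Thick goods with $u_h\ge1/2$. Each seller $j$ of such a good adds to $F$ the term $(xu_h+y(\bar p_h-C_j))\ind\{C_j<\bar p_h\}$, which is independent of the rest of $F$. Its variance is bounded below, since $\bar p_h\in[\kappa,1-\kappa]$.

(ii) Thick goods with $u_h<1/2$. A positive fraction of the agents are buyers who consider such a good. Fix one such good $h$ for each of them, and condition on which of them are captive to it. Each captive buyer adds the independent term $(x(1-u_h)+y(V_{ih}-\bar p_h))\ind\{V_{ih}>\bar p_h\}$, whose variance is bounded below.

(iii) Goods with $n_\ell\le m$, for a fixed $m$. Select order $n$ of them, no two with a common buyer. Condition on which of them have only captive buyers; each does with probability at least $\delta^m$. Such a good forms a separate, independent market. The law of its types dominates $\delta^m$ times the uniform law on $[0,1]^{n_\ell}$. Under the uniform law, its quantity and welfare have a non-singular covariance matrix, for each of the finitely many possible sizes.

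In each case $\Var F$ is at least of order $n$. Theorem~\ref{t1} follows. \eop

\noindent{\em Proof of Theorem~\ref{t2}.} We may take $m_n=\min_\ell n_\ell-1$ above, so that all goods are thick. The function $\sum_i\E w_i(p)$ is strictly convex, and its gradient is the expected excess supply. The $\ell$th coordinate of the gradient is negative at $p_\ell=0$ and positive at $p_\ell=1$. So the minimiser is interior and is the unique clearing vector $p^*$.

By \eqref{box} and \eqref{conc}, the efficient choice of $i$ differs from $x_i(\bar p)$ with probability $o(1)$, uniformly in $i$. So the expected excess supply of $h$ at $\bar p$ is $o(M_h)$, uniformly in $h$. Let $h$ maximise $|\bar p_h-p_h^*|$, and suppose that $\bar p_h=p_h^*+r$ with $r\ge0$; the other case is symmetric. A buyer who chooses $h$ at $\bar p$ also chooses it at $p^*$. The expected supply of $h$ is larger at $\bar p$ than at $p^*$ by at least $\delta M_hr$. Hence $r=o(1)$.

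Thus \eqref{conc} holds with $p^*$ in place of $\bar p$. The proof of Theorem~\ref{t1} used no other property of this deterministic vector. With no thin goods, $P_i^\circ$ consists of the coordinates of $p^*$, and the rates in Step~4 are those defined in Section~1. So \eqref{WW} and \eqref{KK} are the required assertion. \eop

\noindent{\em Proof of Theorem~\ref{t3}.} We use Stein's method with resampling, in the spirit of Chatterjee~\cite{chatterjee}, and the smoothing argument for bounded couplings of Chen and R\"ollin~\cite{cr}. The new input is Lemma~\ref{impact}. Let $D_i$ be the martingale differences of $W$, and put $\Gamma:=\sum_iD_iU_i$. Then $|D_i|\le1$ and $\E\Gamma=\sigma^2\le n$.

We first bound $\sigma^2$ from below. Let $t_i$ be the probability that $i$ trades. The upper bound on the density and Jensen's inequality give $m_i:=\E U_i\ge\delta t_i^2/2$. For each $y$, the function $v(x):=\E(U_i\mid X_i=x,Y_i=y)$ is convex and vanishes at $0$. So $2v(x/2)\le v(x)$ on $[0,1]$, that is,
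\[
m_i\le2\bigl(m_i-v(x/2)\bigr)+\bigl(v(x)-m_i\bigr).
\]
Taking norms in $L^2[0,1]$ yields $m_i\le4\|v-m_i\|$. The lower bound on the density now shows that the conditional expectation of $W$ given the type of $i$ has variance at least $\delta m_i^2/16$. After centring, these conditional expectations are projections of $W$ on orthogonal subspaces. Hence
\[
\sigma^2\ge\frac{\delta^3}{64}\sum_it_i^4\ge\frac{\delta^3t^4n}{64}.
\]

Next we bound $\Var\Gamma$. Replace the type of $z$ by an independent copy, mark the resulting variables with a prime, and put $\xi_i:=|U_i-U_i'|$. Comparing both markets with the market without $z$, Lemma~\ref{impact} gives $\|\sum_i\xi_i\|_2\le1+30/\delta\le31/\delta$. Let $\mathcal G_i$ be generated by $\cF_i$ and the copy. For $i<z$ one has $D_i=D'_i$, and for $i\ge z$ formula \eqref{mart} gives
\[
|D_i-D_i'|\le\E(\xi_i\mid\mathcal G_i)+\E(\xi_i\mid\mathcal G_{i-1}).
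\]
Doob's maximal inequality implies, by duality, that $\|\sum_i\E(\xi_i\mid\mathcal G_i)\|_2\le2\|\sum_i\xi_i\|_2$, and likewise with $\mathcal G_{i-1}$. So $\|\Gamma-\Gamma'\|_2\le155/\delta$. The resampling form of the Efron--Stein inequality gives
\begin{equation}\label{Gam}
(\Var\Gamma)^{1/2}\le155\sqrt{n/2}\,/\delta\le110\sqrt n/\delta .
\end{equation}

Put $Z:=(W-\E W)/\sigma$ and $b:=n/\sigma^3\ge1/\sigma$, and let $d$ be the supremum in the theorem. Let $\psi$ equal $1$ on $(-\infty,x]$, vanish on $[x+2b,\infty)$ and be linear in between. The Stein equation $f'(y)-yf(y)=\psi(y)-\int\psi\,d\Phi$ has a solution with $|f|\le1$ and $|f'|\le1$. Indeed, this is so for indicators of half-lines \cite[Lemma~2.3]{cgs}, and $\psi$ is an average of these. By \eqref{cov},
\[
\E\psi(Z)-\int\psi\,d\Phi=\E f'(Z)\Bigl(1-\frac{\Gamma}{\sigma^2}\Bigr)
+\frac1\sigma\sum_i\E D_i\int_0^{U_i/\sigma}\bigl(f'(Z)-f'(Z-r)\bigr)\,dr .
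\]
For $0\le r\le1/\sigma$, the Stein equation gives
\[
|f'(Z)-f'(Z-r)|\le r\bigl(|Z|+1+(2b)^{-1}\ind\{x\le Z\le x+3b\}\bigr).
\]
Since $\Phi'\le0.4$, the event in the indicator has probability at most $1.2b+2d$. So the last term in the identity is at most $1.3b+d/2$ in absolute value. Passing from the functions $\psi$ to indicators costs at most $0.8b$. Therefore
\[
d\le\sigma^{-2}(\Var\Gamma)^{1/2}+2.1b+d/2 .
\]
Together with \eqref{Gam}, this proves the theorem. \eop

\end{document}
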